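# Fair Simplex Algorithms and Cubes of Locks

Claude

*Autonomous unpublished manuscript*

## Abstract

Every linear program on a combinatorial $d$-cube has an increasing path of length at most $d$ from any vertex to the optimum. We show that a whole class of pivot rules is bound to miss all short paths, whatever else these rules know about the program. Call an increasing path *$k$-fair* if it can be cut into rounds such that each pivot uses a direction that was improving shortly before the round began (at most $k-1$ rounds earlier), and no direction stays improving throughout $k$ rounds.

For $d\ge \mathrm{const}\cdot k\log^2(2k)$ we construct a linear program of polynomial coding size on a combinatorial $d$-cube on which, from almost every vertex, every $k$-fair path to the optimum has $2^{\Omega(d/(k\log^2 2k))}$ rounds. The exponent is optimal up to logarithmic factors.

For $k=1$ it follows that the bottom-top graph of a linear program can have exponential height. It also follows that the Recursive Random Edge rule of Joswig and Kaibel needs $2^{\Omega(d)}$ steps from almost every vertex, for every outcome of its random choices. The same cube defeats the first-in-first-out rule and Howard's policy iteration.

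AMS Subject Classification: 90C05, 52B12, 68W20, 90C40

## 1 Introduction

A variant of the Simplex Algorithm may be slow because there is no short path to the optimum, or because it fails to find one. For general polytopes the first reason does occur, as the polynomial Hirsch Conjecture has recently been disproved (see the account in [3]). On combinatorial cubes only the second reason remains. They are therefore the natural place to ask which principles of pivoting can work.

One such principle is to attend to all improving edges before turning to those that appear later. Joswig and Kaibel [14] built their *Recursive Random Edge* rule on it. At a vertex $v$, this rule optimizes over the face spanned by the improving edges, and it continues from the top vertex of that face. The arcs from each vertex to this top vertex form the *bottom-top graph*, whose height is a lower bound for the worst-case running time. Joswig and Kaibel proved a quadratic upper bound for their rule on the Klee-Minty cubes, and it did well in their experiments.

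The work closest to ours is that of Schurr and Szabó [17]. They found *abstract* objective functions on cubes whose bottom-top graphs have exponential height. Such a result need not carry over to linear programs. For instance, Matoušek's abstract examples [15] are hard for Random Facet, while Gärtner [12] showed that the linear ones among them are easy. We are not aware of an earlier exponential lower bound for the height of the bottom-top graph of a linear program.

The goal of this paper is to prove such a bound, and to show that the fault lies with the principle itself. We define *fairness* as a property of a path. Thus nothing is assumed about the way the path is chosen: the rule may be randomized, have unlimited memory, or even know the optimum. On our cubes all fair paths from almost all vertices are exponentially long. A parameter $k$ measures how far a path may deviate from strict fairness, and we determine its effect up to logarithmic factors in the exponent. In particular, a polynomial bound is impossible for $k=o(d/\log^3 d)$, whereas a shortest increasing path is always $d$-fair.

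Other lower bounds for families of pivot rules are due to Amenta and Ziegler [1], Disser and Mosis [8], Black [4], and Disser, Loho, Maat, and Mosis [7]. They restrict the criterion by which an edge is selected. Two history-based rules that aim at other kinds of even treatment are dealt with in [2, 6]. Baligács, Disser, and Mosis [3] prove a superpolynomial bound for all algorithms that see only edge orientations, but their objective functions are abstract.

Our construction borrows one central idea. Friedmann [10], Fearnley [9], and Friedmann, Hansen, and Zwick [11] built binary counters whose bits pay off only once a number of switches are all set, while the algorithm is kept from setting them. The hypersinks in [16, 17] are an abstract counterpart. Here the bits are projective images of cubes, called *locks*. We couple them by a variant of the deformed product that permits feedback, in such a way that the counter works under every fair schedule.

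## 2 Cubes of Locks

The edges of a combinatorial $d$-cube fall into $d$ classes, its *directions*. An objective function that is constant on no edge orients the graph. This orientation is an *abstract objective function* (AOF): it is acyclic and has a unique sink in each non-empty face. We write $I(v)$ for the set of directions that are *improving* at the vertex $v$.

**Definition 2.1** *A* network *consists of a number $\varepsilon>0$ and $m$* locks. *Lock $i$ has a non-empty set $J_i$ of* pins, *and these sets are disjoint. Each lock $i$ has a* drive *$\alpha_i$, and each pin $j$ has a* payoff *$\varphi_j$. Drives and payoffs are affine functions of $\lambda\in\mathbb R^m$. The network is* weak *if all coefficients of $\lambda_1,\dots,\lambda_m$ in these functions have absolute value at most $1/(8m)$.*

A *state* is a set $W$ of pins. The pins in $W$ are *in*, and the others are *out*. Put $W_i:=W\cap J_i$. Lock $i$ is *open* if $W_i=\varnothing$, and *shut* otherwise. The *values* $\lambda=\lambda(W)$ of the locks are defined by

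$$\lambda_i=\frac{\varepsilon\,\alpha_i(\lambda)+\sum_{j\in W_i}\varphi_j(\lambda)}{\varepsilon+|W_i|}\qquad(i=1,\dots,m).\tag{1}$$

In a weak network the right-hand side is a contraction with factor $1/8$ in the maximum norm, so the solution is unique. The value of an open lock equals its drive, while a shut lock hardly feels its drive at all. A pin $j\in J_i$ *wants in* if $\varphi_j(\lambda)>\lambda_i$, and it *wants out* if $\varphi_j(\lambda)<\lambda_i$.

**Proposition 2.2** *For every weak network with $d$ pins there is a linear program on a combinatorial $d$-cube whose vertices are the states and whose directions are the pins. A pin is improving if and only if it is out and wants in, or it is in and wants out. For rational data the coding size of the program is polynomial in that of the network.*

*Proof.* Write each drive or payoff as $\psi(\lambda)=\psi^0+\sum_i\psi^i\lambda_i$. We take a variable $f_l$ for each lock and a variable $g_j$ for each pin, and we abbreviate

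$$h_l:=\varepsilon f_l+\sum_{j\in J_l}g_j,\qquad \Lambda^i:=\sum_l\Big(\varepsilon f_l\,\alpha_l^i+\sum_{j\in J_l}g_j\,\varphi_j^i\Big)\quad(i=0,\dots,m).$$

The program is to maximize $\Lambda^0$ over the polyhedron $P$ given by

$$0\le g_j\le f_l\quad(j\in J_l),\qquad h_i=1+\Lambda^i\quad(i=1,\dots,m).$$

On $P$ we have $|h_i-1|\le\frac18\max_l h_l$, and hence $6/7\le h_i\le 8/7$. So $P$ is bounded and all $f_l$ are positive. Thus $\xi_j:=g_j/f_l$ defines a map $P\to[0,1]^d$.

Conversely, let $\xi\in[0,1]^d$. Substituting $g_j=\xi_jf_l$ turns the equations into $h=\mathbf 1+Ah$, where the entries of $A$ have absolute value at most $1/(8m)$. This system has a unique solution, which is positive. Our map is therefore a bijection, and it preserves the sets of tight inequalities. Consequently $P$ is a combinatorial $d$-cube. The vertex $W$ is the point at which $\xi$ is the incidence vector of $W$.

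Let $\lambda=\lambda(W)$. Adding $\sum_i\lambda_i(1+\Lambda^i-h_i)=0$ to the objective function and using (1), we obtain on $P$

$$\Lambda^0=\sum_i\lambda_i+\sum_l\Big(\sum_{j\in J_l\setminus W}g_j\,\big(\varphi_j(\lambda)-\lambda_l\big)+\sum_{j\in W_l}(f_l-g_j)\big(\lambda_l-\varphi_j(\lambda)\big)\Big).$$

All slacks in this formula vanish at $W$. Along the edge in direction $j$ only the slack of $j$ becomes positive. □

One may multiply the value, the drive, and the payoffs of a lock by a common positive factor, substituting accordingly in all functions. This does not affect what the pins want. Hence it suffices that a network becomes weak after such a *rescaling*.

## 3 Fair Pivot Rules

Consider an increasing path in a combinatorial cube, cut at vertices $w_0,w_1,\dots,w_R$ into non-empty *rounds*. Round $t$ leads from $w_{t-1}$ to $w_t$. We put $w_t:=w_0$ for $t<0$. By $[u,v]$ we denote the subpath from $u$ to $v$, and by $[u,v)$ the same subpath without $v$.

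**Definition 3.1** *Let $k\ge1$ be an integer. The path, with its rounds, is* $k$-fair *if the following hold.*

*(F1) The direction of each pivot in round $t$ is improving at some vertex of $[w_{t-k},w_{t-1}]$.*

*(F2) For $0\le t\le R-k$, no direction is improving at all vertices of $[w_t,w_{t+k}]$.*

A direction is not improving right after it has been used. So for $k=1$ the definition says that a round uses only directions that are improving at its start, and that each of these is either used or ceases to be improving at some point of the round. The order and the number of the pivots in a round are arbitrary.

We give five examples. Let $F^>(v)$ be the face spanned by the improving edges at $v$, and let $\mathrm{top}(v)$ be its top vertex.

*Bottom-Top* proceeds from $v$ to $\mathrm{top}(v)$. Joining these vertices by any increasing path in $F^>(v)$ yields one round of a 1-fair path.

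*Recursive Random Edge* (RRE) takes a random edge at the bottom vertex of the polytope. At any other vertex $v$ it solves the program on $F^>(v)$ recursively and continues from $\mathrm{top}(v)$. Unless it starts at the bottom vertex, its path is 1-fair for all random choices.

*Bottom-Antipodal* jumps from $v$ to the opposite vertex of $F^>(v)$. Since $v$ is the only source of this face, the jump can be replaced by an increasing path in the face. That path uses every direction in $I(v)$, so the result is 1-fair.

*First-In-First-Out* pivots in a direction that has been improving for the longest time without interruption, with ties broken arbitrarily. End a round as soon as every direction that was improving at its start has been non-improving at some vertex. This shows that the path is 1-fair.

*Column generation with aging* optimizes, in each round, over a working set of columns of the program in standard form. This set contains the basic columns and all improving ones. It may also contain any columns that were basic or improving at one of the last $k$ iterates. Joining consecutive iterates by increasing paths in the corresponding faces gives a $k$-fair path.

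The usual test cubes cannot reveal a weakness of these rules. In an iterated deformed product of segments [1], the edges belonging to the last segment are parallel and hence oriented alike. After $k$ rounds a $k$-fair path has entered the better one of the two corresponding facets, and it stays there. By induction, it has at most $kd$ rounds. This covers the Klee-Minty cubes and the random deformed products of [14].

## 4 Analysis of Fair Rules on Cubes

Put

$$S:=\lceil\log_2 3k\rceil,\qquad \kappa(k):=10\,k\,(S+2)(S+3).$$

Thus $\kappa(1)=200$ and $\kappa(k)=O(k\log^2 2k)$.

**Theorem 4.1** *For all $k\ge1$ and $d\ge\kappa(k)$ there is a linear program on a combinatorial $d$-cube with the following properties. Its coding size is polynomial in $d$, and its objective function is constant on no edge. There is an exceptional set, consisting of at most $e^{-d/16}\,2^d$ vertices and containing the bottom vertex, such that every $k$-fair path from any other vertex to the top vertex has at least*

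$$2^{\,d/\kappa(k)}$$

*rounds.*

Following [14], the *average combinatorial complexity* of a rule is its expected path length from a uniformly chosen start vertex. The examples of Section 3 give the next statement.

**Corollary 4.2** *For $d\ge200$ there is one linear program on a combinatorial $d$-cube such that, for all but a fraction $e^{-d/16}$ of the vertices $v$:*

1. *the vertex $v$ has depth at least $2^{d/200}$ in the bottom-top graph;*
2. *every run of RRE, Bottom-Antipodal, or First-In-First-Out from $v$ takes at least $2^{d/200}$ steps.*

*In particular, the average combinatorial complexity of RRE on this program is $2^{\Omega(d)}$.*

The dependence on $k$ in Theorem 4.1 is close to the truth.

**Theorem 4.3** *For every AOF on the $d$-cube, every $k\ge1$, and every start vertex, there is a $k$-fair path to the top vertex with at most*

$$(k+1)\,\big(e(k+1)\big)^{d/(k+1)}$$

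*rounds.*

The path in Theorem 4.3 is obtained by column generation with aging. The idea that it pays to keep all recently violated constraints goes back to Clarkson [5]. By the two theorems, an age limit proportional to $d$ gives a polynomial number of rounds on cubes, and no age limit of order $o(d/\log^3d)$ does. Both proofs are in the Appendix.

Theorem 4.1 makes no claim about rules whose paths need not be fair, such as Random Edge, Random Facet, Random Bland, or Random Majority.

## 5 Markov Decision Processes

Howard's policy iteration performs all improving switches simultaneously. If no state has more than two actions, this is Bottom-Antipodal on the cube of policies. Fearnley [9] proved an exponential lower bound for Howard's algorithm, using states with many actions, and it was transferred to discounted processes in [13]. Our cubes give a bound for all fair switching rules at once.

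**Corollary 5.1** *The oriented cube of Theorem 4.1 is the cube of policies and improving switches of a discounted Markov decision process with at most $2d+1$ states, at most two actions per state, and a discount factor depending on $d$. In particular, for $k=1$ Howard's algorithm needs at least $2^{d/200}$ iterations from all but a fraction $e^{-d/16}$ of the policies.*

*Proof.* The cube comes from a weak network with $m\le d$ locks. Substitute $V_i:=\lambda_i+\Gamma$, where

$$\Gamma:=\frac1m\sum_i\lambda_i=\frac1{2m}\sum_iV_i .$$

Let $\psi$ be a drive or a payoff, and put $s:=\sum_{i\ge1}\psi^i$, so that $|s|\le1/8$. The coefficient of $V_i$ in $\Gamma+\psi$ is $\psi^i+(1-s)/(2m)>0$. These coefficients add up to $(1+s)/2<1$. Thus $\Gamma+\psi$ describes an action: its constant term is the reward, its coefficients are transition probabilities, and the remaining probability leads to a terminal state of value zero.

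For each pin $j\in J_i$ take a state with value $x_j$ and two actions, "in" with $x_j=\Gamma+\varphi_j$ and "out" with $x_j=V_i$. For each lock take a state with the single action

$$V_i=\frac{\varepsilon(\Gamma+\alpha_i)+\sum_{j\in J_i}x_j}{\varepsilon+|J_i|}.$$

Every policy terminates almost surely, and its value equations reduce to (1). The action "in" is the better one precisely if $\varphi_j>\lambda_i$. All these comparisons are strict, so they persist for a discount factor sufficiently close to $1$. □

# Appendix

## Proof of Theorem 4.1

We build a binary counter in which a digit is set by opening a lock. Until its turn has come, such a lock releases its pins only one after another, which by (F1) takes many rounds. Meanwhile a clock asks for other pins to be put back, and by (F2) these requests cannot be ignored.

### The network

Put

$$T:=3k,\qquad G:=2k(S+2),\qquad N:=(S+3)G,\qquad n:=\Big\lfloor\frac d{5N}\Big\rfloor .$$

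Then $5N=\kappa(k)$, $n\ge1$, and $N\ge40k$. There are three kinds of locks.

- For $i=1,\dots,n$, *level* $i$ consists of two locks $L_i^+,L_i^-$ with $N$ pins each. Their values are $\lambda_i^\pm$.
- The clock consists of two *lines* $E_1^+,\dots,E_T^+$ and $E_1^-,\dots,E_T^-$ of locks with one pin each. Their values are $\mu_p^\pm$.
- The *master* has the remaining $r:=d-2nN-2T\ge d/2$ pins. Its value is $\lambda_0$.

Define linear functions of the values by

$$z_{n+1}:=\lambda_0,\qquad z_i:=\lambda_0-\lambda_i^+-\lambda_i^-\quad(1\le i\le n),$$

$$y_i^+:=z_{i+1},\qquad y_i^-:=\lambda_0-z_{i+1}\quad(0\le i\le n),\qquad \mu_0^\pm:=y_0^\pm .$$

The master has drive $1$, the lock $L_i^\pm$ has drive $2y_i^\pm-1$, and $E_p^\pm$ has drive $2\mu_{p-1}^\pm-1$.

In each lock we number the pins $1,2,\dots$. Pin number $j$ gets the payoff

$$\varphi_j:=-\varepsilon K^j\sigma_j ,$$

where $K$ and $\varepsilon$ are chosen below and $\sigma_j$ is the *signal* of the pin. All pins of the master have signal $1$, and all pins of the clock have signal $0$.

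The pins of $L_i^\pm$ form $S+3$ *groups* of $G$ consecutive pins with a common signal. In increasing order of their pins, the groups are as follows.

| group | signal |
|---|---|
| $C$ | $z_1+\dots+z_{i-1}$ |
| $D_s$ for $s=1,\dots,S$ | $\sum_{p\in B_s}\big(\mu_p^+-\mu_{p+1}^++\mu_p^--\mu_{p+1}^-\big)$ |
| $X^-$ | $\mu_0^--\mu_T^-$ |
| $X^+$ | $\mu_0^+-\mu_T^+$ |

Here $B_s$ is the set of those $p\in\{0,\dots,T-1\}$ whose $s$-th binary digit is $1$.

List the locks in this order: the master, the levels $n,\dots,1$, and then the clock by increasing $p$. Each drive depends only on earlier locks. For every state we can therefore define *nominal values* recursively: a shut lock has nominal value $0$, and an open lock has its drive as its nominal value.

Evaluated at the nominal values, all signals are integers and all drives are odd integers. They do not depend on $K$ or $\varepsilon$. Let $M\ge1$ be the largest of their absolute values over all states. The recursion gives $M=2^{O(d)}$. We choose $K:=4dM$.

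**Lemma A.1** *Let $\varepsilon=2^{-\gamma d^2}$ for a sufficiently large absolute integer constant $\gamma$. Then the network is weak after rescaling. In any state, consider a lock with drive $\alpha$, and let $U$ be the set of its pins that are in. Its pin $j$ wants in if the integer*

$$\Delta_j:=\sum_{q\in U}\big(K^q\sigma_q-K^j\sigma_j\big)-\alpha,\tag{2}$$

*evaluated at the nominal values, is positive. Otherwise it wants out.*

*Proof.* Let $m\le d$ be the number of locks, and rescale the $l$-th lock of the list by $(16m)^{m-l}$. The coefficients in the drives had absolute value at most $2$, and now they have absolute value at most $1/(8m)$. Those in the payoffs are bounded by $\varepsilon\,2^{O(d^2)}$. Hence the rescaled network is weak.

The nominal values satisfy (1) exactly for the open locks, and up to an error of $\varepsilon\,2^{O(d^2)}$ for the shut ones. By the contraction property, they differ from the true values by at most $\varepsilon\,2^{O(d^2)}$. This holds in the rescaled and in the original variables.

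Let $\lambda$ be the true value of our lock in the original variables. By (1),

$$\frac{\varepsilon+|U|}{\varepsilon}\,(\varphi_j-\lambda)=\sum_{q\in U}\big(K^q\sigma_q-K^j\sigma_j\big)-\alpha+\varphi_j ,$$

with all functions evaluated at the true values. The right-hand side differs from $\Delta_j$ by at most $\varepsilon\,2^{O(d^2)}<1$. Since $K$ is even and $\alpha$ is odd, $\Delta_j$ is odd. It therefore determines the sign. □

Proposition 2.2 now gives a linear program of polynomial coding size on a combinatorial $d$-cube, with an objective function that is constant on no edge. From here on, all values, drives, and signals are the nominal ones.

We say that a pin $\ell$ *holds* its lock if $\ell$ is in, its signal is positive, and all larger pins of the lock have non-negative signals. A lock is *held* if some pin holds it.

**Lemma A.2** *The following statements are true for every lock in every state.*

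1. *A pivot cannot shut an open lock with positive drive, nor open a shut lock with negative drive. All pins of an open lock with negative drive are improving.*
2. *If $\ell$ holds the lock, then all pins smaller than $\ell$ and all pins with signal $0$ want in.*
3. *If the lock is held, the pins $j$ and $j+1$ have the same signal, and $j+1$ is in, then $j$ wants in.*
4. *If all signals are non-negative and the drive is negative, then all pins with signal $0$ want in.*
5. *If all signals are $0$ and the drive is positive, then all pins want out.*

*Proof.* If $U\subseteq\{j\}$, then $\Delta_j=-\alpha$, which gives 1. Statements 4 and 5 are immediate from (2).

In the situation of 2 we have $\sum_{q\in U}K^q\sigma_q\ge K^\ell-dMK^{\ell-1}$ and $K^j\sigma_j\le MK^{\ell-1}$. Thus

$$\Delta_j\ge K^{\ell-1}(K-2dM-M)>0 .$$

For 3, let $\ell$ hold the lock. If $j<\ell$ or $\sigma_j=0$, apply 2. Otherwise $j+1$ holds the lock as well, and 2 applies again. □

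### Consequences of fairness

Fix a $k$-fair path to the top vertex. For a vertex $u$ of the path, let $\rho(u)$ be the round of the pivot leading to $u$, with $\rho(w_0):=0$. A pin is *rested* at $u$ if it is in at $u$ and is improving at no vertex of $[w_{\rho(u)-k},u)$. In particular, every pin that is in at $w_0$ is rested there.

**Lemma A.3** *Let $t\ge0$.*

1. *If a lock has negative drive on a subpath containing $[w_t,w_{t+k}]$, then it is shut from $w_{t+k}$ to the end of this subpath.*
2. *If a pin wants in throughout $[w_t,u)$ and $\rho(u)\ge t+2k$, then it is rested at $u$.*

*Proof.* In 1, the lock cannot be open on all of $[w_t,w_{t+k}]$, by (F2) and Lemma A.2(1). Once it is shut, it stays shut.

In 2, by (F2) the pin is in at some vertex of $[w_t,w_{t+k}]$. From there it remains in and non-improving until $u$ is reached. Finally, $\rho(u)-k\ge t+k$. □

**Lemma A.4** *Let the pins $j_1,\dots,j_p$ be rested at $u$. Suppose that, at every vertex of $[u,v)$ and for every $s>1$, the pin $j_s$ wants in whenever $j_{s-1}$ is in. If $\rho(v)<\rho(u)+p$, then $j_p$ is in at $v$.*

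*Proof.* If $[u,v]$ contains a pivot in direction $j_s$, let $\rho_s$ be the round of the first one. We show $\rho_s\ge\rho(u)+s$ by induction on $s$.

By (F1), the pin $j_s$ is improving at some vertex $x$ of $[w_{\rho_s-k},w_{\rho_s-1}]$. Since $\rho_s\ge\rho(u)$ and $j_s$ is rested at $u$, the vertex $x$ does not precede $u$. Hence $\rho_s>\rho(x)\ge\rho(u)$, which settles the case $s=1$.

Moreover, $j_s$ is still in at $x$, so it wants out there. For $s>1$ this forces $j_{s-1}$ to be out at $x$. Therefore $\rho_{s-1}\le\rho(x)<\rho_s$. □

Apply this lemma to the pins of a group in decreasing order, with $p=G-1$ and with $p=G$. By Lemma A.2(3) we get the following.

**Lemma A.5** *If all pins of a group are rested at $u$, their lock is held throughout $[u,v)$, and $\rho(v)<\rho(u)+G-1$, then the two smallest pins of the group are in at $v$.* □

### The counter

Let $0\le c<2^n$ have the binary digits $c_1,\dots,c_n$, where $c_1$ is the least significant one, and put $c_{n+1}:=0$. With respect to $c$, the *active* lock of level $i$ is $L_i^+$ if $c_{i+1}=0$, and $L_i^-$ otherwise. The *active* line and the *active* $X$-group are those with sign $+$ if $c_1=0$, and those with sign $-$ otherwise. In each case the other one is *idle*. The terms "active lock" and "idle lock" always refer to the levels.

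A vertex *displays* $c$ at *stage* $p\in\{0,\dots,T\}$ if

- the master is open;
- the active lock of level $i$ is open if and only if $c_i=1$;
- the idle lock of level $i$ is shut, except possibly when $c_1=\dots=c_i=0$;
- precisely the first $p$ locks of the active line are open.

Such a vertex is *clean* if all idle locks and all locks of the idle line are shut.

**Lemma A.6** *At a vertex displaying $c$ at stage $p$ the following hold.*

1. *The active locks have positive drives, and so do the locks of the active line with index at most $p+1$. The remaining locks of the levels and of the clock have negative drives.*
2. *If $p<T$, then every pin of an active $X$-group that is in holds its lock.*
3. *If the vertex is clean, all signals are non-negative. The signal of $C$ on level $i$ is the number of zeros among $c_1,\dots,c_{i-1}$. The signal of $D_s$ is $1$ if $p\in B_s$ and $0$ otherwise. The signal of the active $X$-group is $1$ if $p<T$ and $0$ otherwise. The idle $X$-group has signal $0$.*

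*Proof.* Go down the levels, starting from $z_{n+1}=1$. As long as all idle locks met are shut, each active lock has drive $1$, each idle lock has drive $-1$, and $z_i=1-c_i$.

From the first open idle lock downwards, all digits are $0$ and all active locks are shut. By induction, on each of these levels the active lock has $y\ge1$ and the idle lock has $y\le0$. So the idle lock has value at most $0$, and $z_i\ge1$.

Consequently $z_1=0$ for odd $c$, and $z_1\ge1$ for even $c$. Hence $\mu_0\ge1$ for the active line and $\mu_0\le0$ for the idle line. Along the idle line all values are at most $0$. Along the active line the first $p$ values are at least $1$, and the others are $0$. This proves 1.

Let $p<T$. For even $c$ the largest group $X^+$ has signal $z_1\ge1$. For odd $c$ the group $X^-$ has signal $1$, and $X^+$ has signal $-\mu_T^+\ge0$. This proves 2.

At a clean vertex we have $z_i=1-c_i$ for all $i$. The active line has $\mu_0=\dots=\mu_p=1$, and all other $\mu$'s vanish. Substituting these values gives 3. □

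Call a vertex of the path *ready* for $c$ if it displays $c$ at stage $0$ and the following pins are rested there: those of the active line, and those of the active $X$-group in every shut active lock.

**Lemma A.7** *If $u$ is ready for $c<2^n-1$, then the path contains a vertex $u'$ that is ready for $c+1$ and satisfies $\rho(u')\ge\rho(u)+3k$.*

*Proof.* Let $t:=\rho(u)$, and let $a$ be the smallest index with $c_a=0$. Let $\mathcal E$ be the longest subpath starting at $u$ all of whose vertices display $c$.

By Lemmas A.6(1) and A.2(1), the stage does not decrease along $\mathcal E$, and a pivot can leave $\mathcal E$ only by opening an active lock. By Lemma A.3(1), all vertices of $\mathcal E$ from $w_{t+k}$ on are clean.

The pin of $E_{p+1}^\pm$ wants in whenever the pin of $E_p^\pm$ is in. Thus Lemma A.4 shows that every vertex $v$ of $\mathcal E$ at stage $T$ has $\rho(v)\ge t+3k$. In particular, such a vertex is clean.

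*Step 1. At every vertex $v$ of $\mathcal E$ with stage $p<T$, every shut active lock is held by two pins outside $C$.*

Fix such a lock, and assume by induction that it is held throughout $[u,v)$. Put $\tau:=\rho(v)$. If $\tau<t+G-1$, the claim follows from Lemmas A.5 and A.6(2), applied to the active $X$-group.

Otherwise consider the vertices $w_h$ with $\tau-(G-1)+k\le h\le\tau-1$. They lie on $[w_{t+k},v)$, so they are clean, and so is $v$. Their number is

$$G-1-k>2kS+k .$$

At most $k$ of them have stage $p$. This follows from (F2), since the next pin of the active line is improving throughout that stage. Hence more than $2kS$ of them have a smaller stage.

Classify the stages $p'<p$ by the most significant binary digit $s$ in which $p'$ differs from $p$. There are at most $S$ classes. Each class is an interval, and its members satisfy $p'\notin B_s$, whereas $p\in B_s$. Some class, say that of the digit $s$, accounts for at least $2k+1$ of our vertices. As the stage does not decrease, we find a subpath $[w_h,w_{h+2k}]$ between two of them on which all stages belong to this class.

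On this subpath $D_s$ has signal $0$ and the lock is held. So the pins of $D_s$ want in, and by Lemma A.3(2) they are rested at $w_{h+2k}$. Since $\tau<h+2k+G-1$, Lemma A.5 shows that two of them are in at $v$. At $v$ their signal is $1$ and no signal is negative. Thus both hold the lock, and Step 1 is proved.

*Step 2. The path leaves $\mathcal E$ by opening the active lock of level $a$.*

A vertex of stage less than $T$ has an improving pin in the active line, so the path does not end there. By Step 1, no single pivot from such a vertex opens an active lock. Therefore $\mathcal E$ has a first vertex $x$ of stage $T$. Put $t_1:=\rho(x)\ge t+3k$.

From $x$ on, all signals on level $a$ vanish. By Lemma A.2(5), all pins of the active lock of this level want out. So the path does not end in $\mathcal E$. Furthermore, $\mathcal E$ cannot contain $w_{t_1+k}$, since by (F2) all these pins would be out there. Hence every vertex $v$ of $\mathcal E$ satisfies $\rho(v)\le t_1+k$.

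Now take a shut active lock on a level $i>a$. By Step 1 and Lemma A.2(2), the pins of its group $C$ want in throughout $[u,x)$. By Lemma A.3(2) they are rested at $x$. From $x$ on their signal is positive, because $c_a=0$. Since $k<G-1$, induction along the path with Lemma A.5 shows that two of them hold the lock up to the end of $\mathcal E$.

So the pivot leaving $\mathcal E$ opens the active lock of level $a$. Let $u'$ be the vertex to which it leads. Then $\rho(u')\ge t+3k$.

*Step 3. The vertex $u'$ is ready for $c+1$.*

In passing from $c$ to $c+1$, the digit $c_a$ becomes $1$ and all lower digits become $0$. The roles of active and idle are exchanged on the levels below $a$, for the lines, and for the $X$-groups. The last vertex of $\mathcal E$ is clean. Hence $u'$ displays $c+1$ at stage $0$.

The pins of the newly active line wanted in throughout $\mathcal E$. By Lemma A.3(2) they are rested at $u'$.

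Finally, consider a lock that is shut and active for $c+1$. On $[w_{t+k},u')$ all its signals are non-negative, and its newly active $X$-group has signal $0$. If its level is above $a$, the lock is held on this subpath, by Steps 1 and 2. If its level is below $a$, it was idle and had negative drive. By Lemma A.2(2) or A.2(4), the pins of this group want in throughout $[w_{t+k},u')$. As $\rho(u')\ge(t+k)+2k$, they are rested at $u'$. □

### The start

**Lemma A.8** *If at least $(n+3)k$ pins of the master are in at $w_0$, then the path contains a vertex $u$ that is ready for $0$ and satisfies $\rho(u)\ge(n+3)k$.*

*Proof.* While the master is shut, the largest of its pins that are in wants out, by (2). Hence there is a first vertex $u$ at which the master is open. Every pin of the master that is in holds the master. So Lemma A.4 applies to the pins that are in at $w_0$, taken in decreasing order, and gives $\rho(u)\ge(n+3)k$.

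On $[w_0,u)$ we have $z_{n+1}=\lambda_0=0$. Whenever $z_{i+1}=0$ on this subpath, both locks of level $i$ have drive $-1$. By Lemma A.3(1) and downward induction, both are shut on $[w_{(n+1-i)k},u)$, and so $z_i=0$ there.

It follows that $\mu_0^\pm=0$ on $[w_{nk},u)$, where consequently all locks of the clock have negative drives. These locks are shut on $[w_{(n+1)k},u)$.

On this last subpath every lock other than the master has drive $-1$, and all its signals vanish. All pins of these locks therefore want in, and they are rested at $u$ by Lemma A.3(2). Thus $u$ is ready for $0$. □

Let the exceptional set consist of the vertices at which fewer than $r/4$ pins of the master are in. By Hoeffding's inequality it contains a fraction of at most $e^{-r/8}\le e^{-d/16}$ of all vertices. We have

$$r/4\ \ge\ d/8\ \ge\ 25nk\ \ge\ (n+3)k .$$

At any other vertex, therefore, at least two pins of the master are in, and the smaller of two such pins is not improving. Hence the bottom vertex is exceptional.

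If the path starts outside the exceptional set, Lemmas A.8 and A.7 show that it contains vertices that are ready for $0,1,\dots,2^n-1$. Its number of rounds is at least

$$(n+3)k+3k(2^n-1)\ \ge\ 2^{n+1}\ \ge\ 2^{\,d/\kappa(k)} .$$

This completes the proof of Theorem 4.1. □

## Proof of Theorem 4.3

As long as $w_{t-1}$ is not optimal, consider the face through $w_{t-1}$ with the directions $I(w_{t-1})\cup\dots\cup I(w_{t-k})$. Let $w_t$ be its top vertex, and join $w_{t-1}$ to $w_t$ by an increasing path in this face. The resulting path is $k$-fair, and any $k+1$ consecutive sets among $I(w_0),\dots,I(w_R)$ are pairwise disjoint.

Split the sequence $w_0,\dots,w_R$ into blocks of $k+1$ consecutive vertices, the last block being possibly shorter. Each full block contains a vertex $v$ with $|I(v)|\le d/(k+1)$. So does the last block, because $I(w_R)=\varnothing$.

It is well known that $v\mapsto I(v)$ is a bijection onto the sets of directions [18]. Indeed, for a set $Z$ of directions, the vertices with $I(v)\subseteq Z$ are the top vertices of the $2^{|Z|}$ faces whose directions form the complement of $Z$. Induction on $|Z|$ shows that exactly one of them has $I(v)=Z$.

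The vertices $w_t$ are distinct, and therefore

$$R+1\ \le\ (k+1)\sum_{j\le d/(k+1)}\binom dj\ \le\ (k+1)\,\big(e(k+1)\big)^{d/(k+1)} .\qquad\square$$
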